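# ERROR AMPLIFICATION IN DISTRIBUTED LEARNING OF GFLOWNETS: THE OPTIMAL FACTOR FOR $k$ LOCALLY TRAINED LAYERS IS $2^k-1$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recursive Subgraph Asynchronous Learning (da Silva et al., 2025) trains a GFlowNet in $k$ layers, each of which takes the flow learned below it as its reward. It is correct when every layer fits perfectly. We determine what can be achieved when the layers' model classes only contain a GFlowNet that is $\varepsilon$-accurate in total variation on each layer. We work with graded state graphs, normalized flows and exact evaluation of losses.

Suppose each layer must return one member of its own finite class, and sees only that class and the flow below. Then the optimal worst-case factor on $\varepsilon$ is exactly $2^k-1$. The lower bound holds for every loss and every randomized rule. For fixed $k$, it survives advice whose length is a small constant fraction of the number of terminal states. With rewards in $\{1,3\}$, an error of $O(2^{-k})$ can grow to nearly $1/4$, the error of ignoring the reward. Unlimited upward communication lowers the optimal factor to exactly $2k-1$. Passing up the pointwise median of $O(k^2)$ flows already gives expected error $O(k^2\varepsilon)$.

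## 1 INTRODUCTION

Backward induction turns a long sequential problem into a series of short ones. Under function approximation, however, each stage fits the output of the previous stage rather than the truth. How errors accumulate in this process is a classical question in approximate dynamic programming (Gordon, 1995; Tsitsiklis & Van Roy, 1996; Munos & Szepesvári, 2008).

The question also arises for Generative Flow Networks (GFlowNets; Bengio et al., 2021). Da Silva et al. (2025) proved generalization bounds that worsen with trajectory length, and responded with Subgraph Asynchronous Learning (SAL). SAL trains the lower part of the state graph first and hands its flow to the upper part as a reward. Recursive SAL repeats this over many layers, with the aim of handling long trajectories with smaller models. Their Proposition C.6 proves correctness when all models are exactly balanced. Their Proposition C.5 bounds the error for two layers when the upper one is balanced. Smaller models will seldom be exactly balanced, and these results leave open how their errors combine.

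We first show that the error can nearly double at every layer. One might hope to repair this with a better loss, random tie-breaking, shared conventions, or occasional queries to the true reward. Our main theorem rules out all these repairs at once, provided that each layer returns a single model from its class and otherwise receives limited information.

Our contributions are the following. The precise setting is in Section 2.

1. We give an example with two models per layer on which exact minimization of SAL's loss amplifies the error exponentially (Section 4).
2. We prove that $2^k-1$ is the optimal amplification factor among all local schemes, including randomized schemes with bounded advice (Section 5.1).
3. We prove that $2k-1$ is the optimal factor when each layer knows everything about the layers below it (Section 5.2).
4. We show that median ensembles of flows achieve a factor $O(k^2)$ in expectation (Section 6).

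Sections 2 and 3 set up the problem and outline the arguments. The supplement discusses earlier work and contains the proofs.

## 2 PRELIMINARIES

**Notation.** For a function $\mu$ on a finite set, let $\|\mu\|=\frac12\sum_x|\mu(x)|$. For distributions, $\|\mu-\nu\|$ is the total variation distance. A *word* is a function with values in $\{\pm1\}$. Words are multiplied pointwise, and $\langle u\rangle$ is the average of the entries of $u$.

**GFlowNets.** A state graph is a finite directed acyclic graph with a unique source $s_o$ and a set $\mathcal X$ of sinks, called terminal states. We assume it is *graded*: all paths from $s_o$ to $\mathcal X$ have the same length. This covers the generation of sets and sequences of fixed size. A reward $R>0$ on $\mathcal X$ defines the target distribution $\pi\propto R$. As in da Silva et al. (2025), the backward policy $p_B$ is uniform over parents. A forward policy induces a distribution $p_T$ on $\mathcal X$, and its *error* is $\|p_T-\pi\|$.

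**Layers.** Fix $k+1$ depths, and let $L_0=\mathcal X,\ L_1,\dots,L_k=\{s_o\}$ be the sets of states at these depths, numbered from the bottom. Layer $i$ consists of the set $\Omega_i$ of paths from $L_i$ to $L_{i-1}$. A measure on $\Omega_i$ has a *top marginal* on $L_i$ and a *bottom marginal* on $L_{i-1}$. For a function $F$ on $L_{i-1}$ and a path $\tau\in\Omega_i$ ending at $s'$, put
$$(K_iF)(\tau)=F(s')\,p_B(\tau\mid s').$$
The *true flows* $\phi_i$ and *true path laws* $\pi_i$ are defined recursively: $\phi_0=\pi$, $\pi_i=K_i\phi_{i-1}$, and $\phi_i$ is the top marginal of $\pi_i$.

**Models.** A model for layer $i$ is a pair $(F,p)$. The flow $F$ is a distribution on $L_i$, and $p(\cdot\mid s)$ is a distribution on the paths of $\Omega_i$ that start at $s$. Flows are thus normalized to total mass one. We write $\nu=Fp$ for the resulting distribution on $\Omega_i$.

An *instance* consists of a reward and finite model classes $\mathcal H_1,\dots,\mathcal H_k$. One model per layer defines a sampler, which starts at $s_o$ and runs the chosen policies in turn.

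**Definition 2.1** (Approximate realizability). An instance is *$\varepsilon$-realizable* if there are $\nu_i^\star\in\mathcal H_i$ such that:

1. $\|\nu_i^\star-\pi_i\|\le\varepsilon$ for every $i$;
2. the top marginal of $\nu_i^\star$ is the bottom marginal of $\nu_{i+1}^\star$ for every $i<k$.

The sampler defined by these models has as its terminal law the bottom marginal of $\nu_1^\star$. Centralized selection from $\mathcal H_1\times\dots\times\mathcal H_k$ therefore achieves error at most $\varepsilon$.

**Definition 2.2** (Training schemes). A scheme knows the state graph and $\varepsilon$, has unlimited computation, and has a random seed shared by all layers. For $i=1,\dots,k$, it chooses $(F_i,p_i)\in\mathcal H_i$. Put $F_0=\pi$.

- In a *local scheme with $b$ bits of advice*, choice $i$ is a function of the seed, $\mathcal H_i$, the whole function $F_{i-1}$, and a string $a_i\in\{0,1\}^b$. The string may depend arbitrarily on the instance and the seed.
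- In a *sequential scheme*, choice $i$ is a function of the seed, $R$, and $\mathcal H_1,\dots,\mathcal H_i$.

In this setting Recursive SAL is a local scheme with $b=0$, and ordinary SAL is the case $k=2$. Its amortized trajectory balance loss is the mean of $\log^2(\nu/K_iF_{i-1})$ under an exploration distribution on $\Omega_i$. SAL also divides each layer among several workers. We let one learner control the whole layer, which only strengthens a lower bound.

## 3 OVERVIEW OF OUR RESULTS

The table gives the worst-case error on $\varepsilon$-realizable instances, divided by $\varepsilon$.

| Information available to a layer, besides its own class | Factor |
|---|---|
| One flow from the class below, and bounded advice | exactly $2^k-1$ |
| The median of $4k^2+1$ flows from the class below | at most $17k^2$, in expectation |
| The reward and all classes below | exactly $2k-1$ |
| The whole instance | $1$ |

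**Why the error doubles.** Suppose a layer receives a flow that is wrong in one place. Its class satisfies parity checks, which reveal the block containing the mistake but not its position. To return a member of its class, the layer must change something in that block. It will probably change a correct entry, so that one mistake becomes two.

**Why the layers cannot cooperate.** A layer could try to mark the entries it changed, or encode a message in its choice of model. We prevent this by building the classes on hidden nested partitions that become finer toward the root. The layer above can then receive only relatively few different inputs. With high probability, the error grows on all of these inputs simultaneously, whatever the advice.

**Why medians help.** A layer that cannot decide among several models should pass up a flow that is central among them. A minimax argument shows that a random median of $q$ class members is, in expectation, almost as close to each class member as the layer's target is.

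## 4 WHEN DOES RECURSIVE SAL AMPLIFY ERRORS?

We begin with the graphs used in our exponential lower bounds. In a *comb*, the top layer is a tree, and each leaf of that tree is followed by a path of $k-1$ edges, one per remaining layer. Each of $L_0,\dots,L_{k-1}$ and $\Omega_1,\dots,\Omega_k$ is then a copy of $\mathcal X$. Under this identification $K_i$ is the identity and $\pi_i=\pi$.

For a word $y$ on $\mathcal X$, let $\mu_y$ be the distribution proportional to $2+y$. It specifies a model in every layer: a flow in the lower layers, and a policy in the top layer. The sampler's terminal law is the distribution chosen by the top layer.

**Proposition 4.1** (Exact loss minimization can fail). *Let $n=2^k+1$. There is a $(1/n)$-realizable instance with $2n$ terminal states, rewards in $\{1,3\}$ and two models per layer, on which Recursive SAL with uniform exploration and exact loss minimization has error $1/2-1/n$.*

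In this example every layer sees the good model and a slightly closer decoy. The example is fragile. A rule that tosses a coin on near-ties escapes with probability $1/2$ at each layer, and one bit of advice also suffices. A lower bound for all schemes needs a different construction.

## 5 OPTIMAL AMPLIFICATION FACTORS FOR GFLOWNETS

### 5.1 LOCAL SCHEMES

**An upper bound.** The simplest rule projects onto the class in total variation.

**Theorem 5.1.** *Let each layer choose $\nu_i\in\mathcal H_i$ minimizing $\|\nu_i-K_iF_{i-1}\|$. On every $\varepsilon$-realizable instance, the error is at most $(2^k-1)\varepsilon$.*

**A matching lower bound.** Our main result is that no local scheme improves on this factor.

**Theorem 5.2** (Exponential amplification is unavoidable). *Let $\eta,\delta\in(0,1)$.*

*(a) For every $k$ there are $\varepsilon>0$ and $C$ such that, for every $b\ge1$, some comb with $|\mathcal X|\le Cb$ has the following property. For every local scheme with $b$ bits of advice, there is an $\varepsilon$-realizable instance with rewards in $\{1,3\}$ on which, with probability at least $1-\delta$,*
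$$\|p_T-\pi\|\ge(2^k-1-\eta)\,\varepsilon.$$

*(b) There is $C=C(\eta,\delta)$ such that, for all $k\ge C$ and $b\ge1$, the same holds with $\varepsilon=C2^{-k}$, with $|\mathcal X|\le2^{Ck^2}b$, and with the conclusion*
$$\|p_T-\pi\|\ge\tfrac14-\eta.$$

*The combs have out-degree at most two and trajectory length $\log_2|\mathcal X|+k-1$.*

On the instances in (b), the uniform distribution has error $1/4+o(1)$. The trained sampler is thus essentially no better than one that ignores the reward, although centralized selection has error $O(2^{-k})$.

The advice may be the transcript of any exchange between layers, in either direction. It may also contain the answers to $b$ adaptive queries to the true reward, since each answer is one bit. Sampling error and poor coverage play no part, because each layer knows its input at every state.

**The construction.** The parameters are block lengths $\ell_1,\dots,\ell_k$, all powers of two and at least $4$, and numbers $r_0,\gamma\in(0,1)$. Let $A$ and $M_0$ be the least powers of two satisfying
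$$A\ge32\gamma^{-2}\max_i\ell_i,\qquad M_0\ge\max\{b,\ 2/\gamma,\ \log(7k/\delta)\}.\tag{1}$$
Put $M_i=A^iM_0$ and $\Lambda_i=\{1,\dots,M_i\}$. Take the comb with $\mathcal X=\Lambda_{k+1}$ whose top layer is a complete binary tree.

For $1\le i\le k$, let $f_i:\Lambda_i\to\Lambda_{i-1}$ be independent uniformly random maps. Let $f_{k+1}:\mathcal X\to\Lambda_k$ be a fixed map whose fibres have equal size. A word $u$ on $\Lambda_i$ lifts to a word on $\mathcal X$,
$$\iota_iu=u\circ f_{i+1}\circ\dots\circ f_{k+1}.$$
Split $\Lambda_i$ into consecutive blocks of length $\ell_i$. Let $V_i$ be the group of words on $\Lambda_i$ whose product on every block is $+1$.

Finally, let $z$ be an independent uniform word on $\mathcal X$. Fix a word $u_0$ on $\Lambda_0$ with $|\langle u_0\rangle-r_0|\le\gamma$, which exists by (1). The random instance is
$$R=2+z\cdot\iota_0u_0,\qquad\mathcal H_i=\{\mu_{z\cdot\iota_iv}:v\in V_i\}.\tag{2}$$
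Every class contains $\mu_z$.

The effect of one layer on the correlation with $z$ is governed by
$$\Phi_\ell(r)=\frac{(\ell-1)r+r^{\ell-1}}{\ell},\qquad 0\le r\le1.$$

**Lemma 5.3** (One layer, all inputs). *Fix a local scheme with $b$ bits of advice and a layer $i$. With probability at least $1-3e^{-2M_0}$ over the instance and the seed, the following holds for every word $u$ on $\Lambda_{i-1}$ and every advice string. On input $\mu_{z\cdot\iota_{i-1}u}$, layer $i$ returns $\mu_{z\cdot\iota_iu'}$ for some $u'\in V_i$ with*
$$|\langle u'\rangle|\le\Phi_{\ell_i}(|\langle u\rangle|)+\gamma.$$

We have $\Phi_\ell(1)=1$ and $\Phi_\ell'(1)=2-2/\ell$. With long blocks, a sufficiently small disagreement with $z$ therefore nearly doubles.

### 5.2 SEQUENTIAL SCHEMES

A sequential scheme can compute the true flows, so it never needs to fit a corrupted target. It must still commit to a policy before seeing the classes above, and this has a linear cost.

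**Theorem 5.4** (Unlimited upward communication). *Some sequential scheme has error at most $(2k-1)\varepsilon$ on every $\varepsilon$-realizable instance. Conversely, for every $k$, all $\eta,\delta\in(0,1)$ and every sequential scheme, there are $\varepsilon>0$ and an $\varepsilon$-realizable instance on which the error is at least $(2k-1-\eta)\varepsilon$ with probability at least $1-\delta$.*

For $k=2$, Theorems 5.2 and 5.4 both give the factor $3$. In ordinary SAL, no amount of communication from the leaves to the root improves on it.

## 6 BREAKING THE EXPONENTIAL BARRIER: MEDIAN ENSEMBLES

**Overview.** Passing up the true flows would forgo amortization. We show that it is enough to let each layer pass up a small ensemble of flows from its own class.

**Lemma 6.1** (Medians are almost nonexpansive). *Let $\mathcal F$ be a finite nonempty set of real functions on a finite set, let $g$ be any such function, and let $q\ge3$ be odd. There is a distribution on $\mathcal F^q$ whose pointwise median $G$ satisfies*
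$$\mathbb E\|G-F\|\le\Big(1+\frac{2}{\sqrt{q-1}}\Big)\|g-F\|\qquad\text{for every }F\in\mathcal F.$$

**Algorithm 1** (Median SAL). Set $G_0=\pi$. For $i=1,\dots,k$:

1. Choose $\nu_i\in\mathcal H_i$ minimizing $\|\nu_i-K_iG_{i-1}\|$, and keep its policy for sampling.
2. Apply Lemma 6.1 to the flows of $\mathcal H_i$, with $g$ the top marginal of $K_iG_{i-1}$.
3. Draw $q$ flows from the resulting distribution and pass up their median $G_i$.

**Accuracy guarantee.** Each layer still uses only its own class and the function it receives. The final sampler still uses one policy per layer.

**Theorem 6.2.** *With $q=4k^2+1$, Algorithm 1 has expected error at most $17k^2\varepsilon$ on every $\varepsilon$-realizable instance.*

## 7 CONCLUSIONS

**Discussion.** Dividing a GFlowNet into locally trained layers shortens each learning problem, but it can multiply the approximation error by $2^k-1$. No choice of local objective lowers this factor. The loss occurs when a layer replaces its target by a single member of its class, and a median ensemble at that step makes the growth polynomial.

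**Future works and limitations.** Our lower bounds are worst-case statements about finite classes, and we make no claim about a particular neural architecture. The classes in Theorem 5.2 are very large, and it is essential that a layer does not know the other layers' classes. Our upper bounds assume exact evaluation and are not claimed to be computationally efficient. We have not determined the best factor for median ensembles, or the smallest ensemble that avoids exponential growth.

# Supplementary Material

## A BACKGROUND AND RELATED WORKS

**GFlowNets.** The closest results are Propositions C.5 and C.6 of da Silva et al. (2025). Da Silva et al. (2026) place SAL in a general theory of mixtures, and Younis et al. (2026) prove correctness of a mixture whose components reach their targets. Hu et al. (2026) and Brunswic (2026) bound sampling error by balance losses and study the convergence of training. The former includes a residual for incomplete parameterizations. To our knowledge, no earlier work gives an amplification lower bound for all layerwise GFlowNet training rules.

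**Approximate dynamic programming.** Particular fitting rules are known to diverge (Tsitsiklis & Van Roy, 1996). Nonexpansive fitting prevents this (Gordon, 1995), which is the principle behind Section 6. Errors also remain controlled when the classes are nearly closed under Bellman backups (Munos & Szepesvári, 2008), which Definition 2.1 does not assume.

Du et al. (2020) and Wang et al. (2021) prove exponential sample-complexity bounds with linear features. In our instances each layer has unlimited access to its input, and the obstruction is locality. Rohatgi et al. (2025) prove amplification linear in the horizon for next-token learners under misspecification, which is closest in spirit to Theorem 5.4. Optimal approximation factors for a single learner with sample access are studied by Bousquet et al. (2019) and Aamand et al. (2026).

**Origins of the techniques.** The recurrence in Theorem 5.1 and the example in Proposition 4.1 follow the analysis of greedy online metric matching (Kalyanasundaram & Pruhs, 1993; Khuller et al., 1994). In that problem greedy has ratio $2^k-1$, the best deterministic algorithm has ratio $2k-1$, and randomization gives polylogarithmic ratios (Meyerson et al., 2006). Here randomization improves neither factor.

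Hiding a code from a party that processes its words is the idea of oblivious relaying (Sanderovich et al., 2008). The union bound over advice strings is standard. Medians of a few samples are used as approximate medians in social choice (Fain et al., 2017). The minimax step in Lemma 6.1 is modelled on Bousquet et al. (2019).

## B PROOFS

We use the following standard facts. The map $K_i$ preserves $\|\cdot\|$, while marginalization and Markov kernels do not increase it. By Hoeffding's inequality, an average of $n$ independent variables, each lying in an interval of length $w$, exceeds its mean by $t$ with probability at most $e^{-2nt^2/w^2}$.

Let $T_i$ push a measure on $L_i$ down to $L_{i-1}$ using the chosen policy $p_i$. Consider any distributions $Q_i$ on $L_i$ with $Q_0=\pi$. Since $p_T=T_1\cdots T_kQ_k$, telescoping gives
$$\|p_T-\pi\|\le\sum_{i=1}^k\|T_iQ_i-Q_{i-1}\|.\tag{3}$$

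### B.1 PROOF OF PROPOSITION 4.1

Take the comb in which $s_o$ has $2n$ children, grouped into $n$ pairs. Let $z$ equal $(+1,-1)$ on every pair. For $0\le i\le k$, obtain $y_i$ from $z$ by negating the first $2^i+1$ pairs. Put $R=2+y_0$ and $\mathcal H_i=\{\mu_z,\mu_{y_i}\}$.

If two of these words differ on $j$ pairs, their distributions are at distance $j/(2n)$. Under uniform exploration, the loss between them is $(j/n)\log^23$. The words $z$ and $y_0$ differ on two pairs, so the instance is $(1/n)$-realizable.

The word $y_{i-1}$ differs from $y_i$ on $2^{i-1}$ pairs and from $z$ on $2^{i-1}+1$ pairs. By induction, layer $i$ chooses $\mu_{y_i}$. The final error is $(2^k-1)/(2n)=1/2-1/n$. ∎

### B.2 PROOF OF THEOREM 5.1

Let $e_i=\|\nu_i-K_iF_{i-1}\|$ and $S_i=e_1+\dots+e_i$, with $S_0=0$. Taking top marginals gives
$$\|F_i-\phi_i\|\le\|\nu_i-\pi_i\|\le e_i+\|F_{i-1}-\phi_{i-1}\|,$$
so $\|F_i-\phi_i\|\le S_i$. By the choice of $\nu_i$,
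$$e_i\le\|\nu_i^\star-K_iF_{i-1}\|\le\varepsilon+S_{i-1}.$$
Hence $S_i\le2S_{i-1}+\varepsilon$, and $S_k\le(2^k-1)\varepsilon$.

The bottom marginals of $\nu_i$ and $K_iF_{i-1}$ are $T_iF_i$ and $F_{i-1}$. Thus $\|T_iF_i-F_{i-1}\|\le e_i$. Equation (3) with $Q_i=F_i$ bounds the error by $S_k$. ∎

### B.3 PROOF OF LEMMA 5.3

Fix $u$ and an advice string. Write $r=\langle u\rangle$, $\ell=\ell_i$ and $n=M_i/\ell$. Condition throughout on the seed and on $f_{i+1},\dots,f_k$. This fixes $\iota_i$, and leaves $f_i$ and $z$ independent and uniform.

**What the layer sees.** Put $e=u\circ f_i$. Its entries are independent signs with mean $r$. The input word is
$$y=z\cdot\iota_{i-1}u=z\cdot\iota_ie.$$
Since $z$ is uniform, $y$ is independent of $e$.

Let $P=(P_1,\dots,P_n)$ list the products of $e$ over the blocks. The words defining $\mathcal H_i$ form the set
$$z\cdot\iota_i(V_i)=y\cdot\iota_i(eV_i),$$
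and $eV_i$ is the set of all words with block products $P$. Both the input and the class are therefore functions of $(y,P)$.

The layer's output is $\mu_{y\cdot\iota_is}$ for some word $s$ with block products $P$. Taking the lexicographically first such $s$ makes it a function of $(y,P)$. Set $u'=es$. Then $u'\in V_i$, and the output is $\mu_{z\cdot\iota_iu'}$.

**One block.** Given $(y,P)$, the word $s$ is fixed and the blocks of $e$ are independent. For a position $t$ in block $j$ and $\sigma\in\{\pm1\}$,
$$\mathbb E\big[e_t\mathbf 1\{P_j=\sigma\}\big]=\mathbb E\Big[e_t\,\frac{1+\sigma P_j}{2}\Big]=\frac{r+\sigma r^{\ell-1}}2.\tag{4}$$
Let $m(\sigma)=\mathbb E[e_t\mid P_j=\sigma]$, taken to be zero if the event has probability zero. The conditional mean of the average of $u'$ over block $j$ is $m(P_j)$ times the average of $s$ over that block.

If $P_j=-1$, then $s$ is not constant on the block, because $\ell$ is even. Its average there has absolute value at most $1-2/\ell$. The conditional mean is therefore at most $g(P_j)$ in absolute value, where
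$$g(+1)=|m(+1)|,\qquad g(-1)=(1-2/\ell)\,|m(-1)|.$$
The numbers $r$ and $r^{\ell-1}$ have the same sign. By (4),
$$\mathbb E\,g(P_j)=\frac{|r|+|r|^{\ell-1}}2+\Big(1-\frac2\ell\Big)\frac{|r|-|r|^{\ell-1}}2=\Phi_\ell(|r|).$$

**Concentration.** The variables $g(P_j)\in[0,1]$ are independent. Their average exceeds $\Phi_\ell(|r|)+\gamma/2$ with probability at most $e^{-n\gamma^2/2}$.

Given $(y,P)$, the block averages of $u'$ are independent and lie in $[-1,1]$. So $\langle u'\rangle$ differs from its conditional mean by more than $\gamma/2$ with probability at most $2e^{-n\gamma^2/8}$.

By (1), $n\gamma^2/8\ge4M_{i-1}$. Hence
$$\Pr\big[\,|\langle u'\rangle|>\Phi_\ell(|r|)+\gamma\,\big]\le3e^{-4M_{i-1}}.$$
There are $2^{M_{i-1}+b}\le e^{2M_{i-1}}$ choices of $u$ and advice. A union bound completes the proof. ∎

### B.4 PROOF OF THEOREM 5.2

Define $r_i=\Phi_{\ell_i}(r_{i-1})$ and $\xi=2^{k+1}\gamma$. We first show that, with probability at least $1-\delta$ over instance (2) and the seed,
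$$\|\mu_z-\pi\|\le\frac{1-r_0}4+\xi\qquad\text{and}\qquad\|p_T-\pi\|\ge\frac{r_0-r_k}4-\xi.\tag{5}$$
We then choose the parameters.

**The good event.** Consider three conditions.

1. The conclusion of Lemma 5.3 holds in every layer.
2. $|\langle u\circ f_i\rangle-\langle u\rangle|\le\gamma$ for all $1\le i\le k$ and all words $u$ on $\Lambda_{i-1}$.
3. $|\langle z\cdot\iota_kv\rangle|\le\gamma$ for all words $v$ on $\Lambda_k$.

For a given $i$, Hoeffding's inequality and (1) bound the failure probability of condition 2 by
$$2^{M_{i-1}}\cdot2e^{-M_i\gamma^2/2}\le2e^{-2M_0}.$$
The same computation with $i=k+1$ applies to condition 3. All three conditions thus hold except with probability $(5k+2)e^{-2M_0}\le\delta$. Assume that they hold.

**Following the scheme.** Condition 1 covers every input and advice string, so it covers those that actually occur. By induction, layer $i$ returns $\mu_{z\cdot\iota_iu_i}$, where
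$$|\langle u_i\rangle|\le\Phi_{\ell_i}(|\langle u_{i-1}\rangle|)+\gamma.$$
Each $\Phi_\ell$ maps $[0,1]$ into itself, and is increasing and $2$-Lipschitz. As $|\langle u_0\rangle|\le r_0+\gamma$, it follows that
$$|\langle\iota_ku_k\rangle|=|\langle u_k\rangle|\le r_k+(2^{k+1}-1)\gamma.$$
The equality holds because the fibres of $f_{k+1}$ have equal size. Condition 2 also gives $\langle\iota_0u_0\rangle\ge r_0-(k+1)\gamma$.

**From correlation to distance.** If $|\langle y\rangle|\le\gamma$, then $\|\mu_y-(2+y)/(2|\mathcal X|)\|\le\gamma/4$. For two such words,
$$\Big|\,\|\mu_y-\mu_{y'}\|-\frac{1-\langle yy'\rangle}4\,\Big|\le\frac\gamma2.$$
Condition 3 applies to $z$, $z\cdot\iota_0u_0$ and $z\cdot\iota_ku_k$. Since $p_T=\mu_{z\cdot\iota_ku_k}$, we obtain
$$\|\mu_z-\pi\|\le\frac{1-r_0+(k+3)\gamma}4,\qquad\|p_T-\mu_z\|\ge\frac{1-r_k-(2^{k+1}+1)\gamma}4.$$
The triangle inequality gives (5), because $2^{k+1}+k+4\le4\cdot2^{k+1}$.

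By averaging, some fixed instance satisfies (5) with probability at least $1-\delta$ over the seed. Choosing $\mu_z$ in every layer shows that this instance is $\varepsilon$-realizable for every $\varepsilon\ge(1-r_0)/4+\xi$.

**Part (a).** Take all $\ell_i=\ell$ and $\varepsilon=(1-r_0)/4+\xi$. By (5), the error divided by $\varepsilon$ is at least
$$\frac{r_0-r_k-4\xi}{1-r_0+4\xi}.$$
As $\gamma\to0$, this tends to $(1-r_k)/(1-r_0)-1$. As $r_0\to1$, that tends to $(2-2/\ell)^k-1$ by the chain rule. Choosing $\ell$ large, then $r_0$ close to $1$, and then $\gamma$ small makes the ratio at least $2^k-1-\eta$. These choices do not depend on $b$, so $|\mathcal X|=A^{k+1}M_0\le Cb$.

**Part (b).** Put $t_i=1-r_i$, and let $\ell_{i+1}$ be the least power of two that is at least $\max\{4,t_i^{-1/2}\}$. The sequence $t_i$ is nondecreasing, since $\Phi_\ell(r)\le r$.

Suppose first that $t_i\le1/100$. The inequality $1-(1-t)^{\ell-1}\ge(\ell-1)t-\ell^2t^2/2$ gives
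$$t_{i+1}\ge2t_i\Big(1-\frac1{\ell_{i+1}}-\frac{\ell_{i+1}t_i}4\Big)\ge2t_i\big(1-\tfrac32\sqrt{t_i}\big)\ge1.7\,t_i.$$
Over all such indices, $\sum\sqrt{t_i}\le0.1/(1-1/1.3)<0.44$. Consequently $\prod(1-\frac32\sqrt{t_i})\ge1-0.66>1/3$. Thus $t_i\ge2^it_0/3$ whenever $t_0,\dots,t_{i-1}\le1/100$.

Suppose instead that $t_i>1/100$. Then $4\le\ell_{i+1}\le16$ and $r_i<0.99$, so
$$r_{i+1}=r_i\Big(1-\frac{1-r_i^{\ell_{i+1}-2}}{\ell_{i+1}}\Big)\le0.999\,r_i.$$

Choose $j=j(\eta)$ with $0.999^j\le\eta$. For $k>j$, take $t_0=2^{j-k}$ and $\gamma=2^{-2k-1}$, so that $\xi=2^{-k}$. The first case gives $t_{k-j}>1/100$, and the second then gives $r_k\le\eta$.

By (5), the instance is $(2^{j-2}+1)2^{-k}$-realizable. The error is at least
$$\frac{1-2^{j-k}-\eta}4-2^{-k},$$
which is at least $1/4-\eta$ for large $k$. Finally, $\ell_i\le2^{k+1}$, so $A=2^{O(k)}$ and $|\mathcal X|\le2^{Ck^2}b$. ∎

### B.5 PROOF OF THEOREM 5.4

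**Upper bound.** For any model $\nu_i=F_ip_i$,
$$\|\phi_ip_i-\pi_i\|\le\|\phi_i-F_i\|+\|\nu_i-\pi_i\|.$$
The first term on the right is at most the second, and it vanishes for $i=k$. Taking bottom marginals and applying (3) with $Q_i=\phi_i$ gives
$$\|p_T-\pi\|\le\|\nu_k-\pi_k\|+2\sum_{i<k}\|\nu_i-\pi_i\|.\tag{6}$$
A sequential scheme knows $\pi_i$ and can choose the model nearest to it. The error is then at most $(2k-1)\varepsilon$.

**The graph and target.** Fix an integer $n\ge k/\delta$ and put $N=n^{k-1}$. Each of $L_0,\dots,L_{k-1}$ is a copy of
$$U=\{1,\dots,N\}\times\{*,0,1,\dots,k-1\}.$$
We call the states with first coordinate $a$ *group $a$*. Set $\pi(a,*)=\alpha$ and $\pi(a,j)=\beta$ for $0\le j<k$, where $\alpha,\beta>0$ and $N(\alpha+k\beta)=1$.

Join $s_o$ to each state of $L_{k-1}$. Between consecutive lower levels, join each state to its own copy by $J$ parallel two-edge paths, called *straight*. Join it to every other state by one two-edge path. Every model below divides its straight moves equally among the $J$ paths, as does $p_B$.

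The backward policy moves straight with probability $J/(J+|U|-1)$. After identifying parallel paths, $\pi_i$ therefore converges as $J\to\infty$, for $i<k$, to the law that draws a state from $\pi$ and moves straight. Likewise $\pi_k$ converges to $\pi$.

**The models.** For each $a\le N$ and $0\le i<k$, define
$$F_i^a=\pi-\alpha\mathbf 1_{(a,*)}+\alpha\mathbf 1_{(a,i)}.$$
In layer $k$, model $a$ draws a state from $F_{k-1}^a$. In layer $i<k$, it has flow $F_i^a$ and the following policy.

- From $(a,*)$, move to $(a,i-1)$.
- From $(a,i)$, move to $(a,i-1)$ with probability $\alpha/(\alpha+\beta)$, and otherwise move straight.
- From every other state, move straight.

This policy maps $F_i^a$ to $F_{i-1}^a$. The models with a common index $a$ thus satisfy condition 2 of Definition 2.1. In every layer, model $a$ is at distance exactly $\alpha$ from the limit of $\pi_i$, because it moves mass $\alpha$ from one path to another. Its distance from $\pi_i$ is therefore at most $\varepsilon=\alpha+o(1)$ as $J\to\infty$.

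**The classes.** Let $I_1=\{1,\dots,N\}$, and let $I_{i+1}$ be a uniformly random subset of $I_i$ of size $|I_i|/n$. Let $\mathcal H_i$ consist of the models indexed by $I_i$. The single index in $I_k$ belongs to every $I_i$, so the instance is $\varepsilon$-realizable.

The index $a_i$ chosen by layer $i$ depends only on the seed and $I_1,\dots,I_i$. Hence $\Pr[a_i\in I_{i+1}]=1/n$ for $i<k$. With probability at least $1-\delta$, none of these events occurs, and then $a_1,\dots,a_k$ are distinct. By averaging, some fixed instance gives distinct indices with at least this probability.

**The error.** When the indices are distinct, the layers act on different groups. Layer $k$ moves mass $\alpha$ away from $(a_k,*)$. Each layer $i<k$ moves mass $\alpha$ away from $(a_i,*)$, and mass $\alpha\beta/(\alpha+\beta)$ away from $(a_i,i)$. No other layer changes the group concerned. Adding the deficits gives
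$$\|p_T-\pi\|=\alpha\Big(k+(k-1)\frac{\beta}{\alpha+\beta}\Big).$$
Taking $\alpha/\beta$ small and then $J$ large makes this at least $(2k-1-\eta)\varepsilon$. ∎

### B.6 PROOF OF LEMMA 6.1

Put $c=1+2/\sqrt{q-1}$.

**One coordinate.** Let $Y,Y_1,\dots,Y_q$ be independent copies of a finitely supported real variable, and let $W$ be the median of $Y_1,\dots,Y_q$. We claim that
$$\mathbb E|W-Y|\le c\,\mathbb E|x-Y|\qquad\text{for every real }x.\tag{7}$$

Fix a threshold $t$. Let $p=\min\{\Pr[Y\le t],\Pr[Y>t]\}$ and $h=1/2-p$. The threshold separates $x$ from $Y$ with probability at least $p$. It separates $W$ from $Y$ with probability
$$p+2h\Pr[\mathrm{Bin}(q,p)>q/2].$$
Cantelli's inequality states that a variable of variance $v$ exceeds its mean by $h>0$ with probability at most $v/(v+h^2)$. Apply it to $\mathrm{Bin}(q,p)/q$, and use $p(1-p)=1/4-h^2$. The second term above is then at most
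$$\frac{2h\,p(1-p)}{1/4+(q-1)h^2}\le\frac{2p}{\sqrt{q-1}},$$
since $1/4+(q-1)h^2\ge h\sqrt{q-1}$. The term vanishes if $h=0$. Integrating over $t$ proves (7).

**Minimax.** If $g\in\mathcal F$, use $q$ copies of $g$. Otherwise $d_F=\|g-F\|$ is positive for every $F\in\mathcal F$. Consider the finite zero-sum game in which the minimizer chooses a tuple in $\mathcal F^q$ with median $G$, the maximizer chooses $F$, and the payoff is $\|G-F\|/d_F$.

Given a mixed strategy $\lambda$ of the maximizer, draw the tuple's entries independently with probabilities proportional to $\lambda_F/d_F$. Summing (7) over coordinates gives
$$\sum_F\frac{\lambda_F}{d_F}\,\mathbb E\|G-F\|\le c\sum_F\frac{\lambda_F}{d_F}\,\|g-F\|=c.$$
By von Neumann's minimax theorem, one distribution on tuples has expected payoff at most $c$ against every $F$. ∎

### B.7 PROOF OF THEOREM 6.2

Here $c=1+1/k$. Let $D_i=\|G_i-\phi_i\|$, so that $D_0=0$. Let $F_i^\star$ be the flow of $\nu_i^\star$.

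The function $g$ used in layer $i$ satisfies $\|g-\phi_i\|\le D_{i-1}$. Also $\|F_i^\star-\phi_i\|\le\varepsilon$. Lemma 6.1, applied conditionally on $G_{i-1}$ with $F=F_i^\star$, gives
$$\mathbb ED_i\le\varepsilon+c\,(\mathbb ED_{i-1}+\varepsilon)\le c\,\mathbb ED_{i-1}+3\varepsilon.$$
Since $c^k\le\mathrm e$, we get $\mathbb ED_i\le3\mathrm e\,i\,\varepsilon$ for $i\le k$.

The choice of $\nu_i$ gives $\|\nu_i-K_iG_{i-1}\|\le\varepsilon+D_{i-1}$, and hence $\|\nu_i-\pi_i\|\le\varepsilon+2D_{i-1}$. By (6),
$$\mathbb E\|p_T-\pi\|\le2\sum_{i=1}^k(\varepsilon+2\,\mathbb ED_{i-1})\le\big(2k+6\mathrm e\,k(k-1)\big)\varepsilon\le17k^2\varepsilon.\qquad∎$$
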